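# Self-Correction and Superlinear Convergence of the Lower-Half Quasi-Newton Update for Nonlinear Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lower-Half Update (LHU) of Coleman and Fenyes is known to satisfy a quasi-Newton equation and to preserve positive definiteness on the null space of the constraint gradients. We show that, with the positive root of its cubic equation, it also corrects its own errors. On exact data an explicit error measure never increases. If the relative errors in the data are small and square summable, then the matrices stay bounded, the null-space block stays uniformly positive definite, and the quasi-Newton residuals are square summable, for arbitrary step directions.

We apply this near a regular solution satisfying second order sufficiency, with Lipschitz Hessians and bases. The resulting SQP method uses one gradient per iteration, skips no updates, and converges one-step Q-superlinearly at an explicit rate of the form $(K/k)^{k/2}$. Any initial approximation with a positive definite null-space block is allowed; the neighborhood of convergence depends on it. A safeguarded version approaches stationarity without convexity, provided its iterates stay in a compact set where the constraint gradients are independent. It attains the same rate once it comes near such a solution. The companion Partitioned BFGS Update, in contrast, can amplify errors on exact data.

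**Key Words.** equality constraints, quasi-Newton method, projected Hessian, sequential quadratic programming, superlinear convergence.

**Subject Classification.** AMS/MOS: 65K05, 90C53, 90C55.

**Abbreviated Title.** self-correction of the lower-half update

## 1. The Nonlinear Equality Problem

We study partitioned quasi-Newton updates for

$$\min_x f(x)\quad\text{subject to}\quad c(x)=0, \tag{NEP}$$

where $f:R^n\to R$ and $c:R^n\to R^t$ are twice continuously differentiable and $1\le t<n$. Our aim is to show that an update proposed by Coleman and Fenyes (1988, 1992) stays well conditioned and produces a rapidly convergent method. We first fix notation and assumptions.

Put $m=n-t$ and $A=[\nabla c_1,\dots,\nabla c_t]$. Where $A(x)$ has full column rank, fix an orthogonal matrix $Q(x)=[Y\ Z]$ with $A=YR$ and $R\in R^{t\times t}$. The Lagrangian, the least squares multipliers and the first order residual are

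$$L(x,\lambda)=f(x)-\lambda^Tc(x),\qquad \lambda(x)=R^{-1}Y^T\nabla f,\qquad \chi(x)=\|Z^T\nabla f\|+\|c\|.$$

We set $\chi=\infty$ where $A$ is rank deficient. Unmarked norms are Euclidean or spectral. A *gradient evaluation* computes $\nabla f$ and $A$ at one point.

We call $x^*$ a *regular solution* if the following conditions hold, with $\lambda^*=\lambda(x^*)$ and $W=\nabla_{xx}L(x^*,\lambda^*)$:

- $A(x^*)$ has full column rank and $\chi(x^*)=0$;
- $Z(x^*)^TWZ(x^*)$ is positive definite;
- the second derivatives of $f$ and $c$, and the matrix $Q(x)$, are Lipschitz continuous near $x^*$.

Locally smooth bases can be computed as in Coleman and Sorensen (1984). The full matrix $W$ may be indefinite.

### 1.1. The Partitioned Quasi-Newton Step

A *pair* $P=(C,B)$ consists of a matrix $C\in R^{m\times t}$ and a symmetric positive definite matrix $B\in R^{m\times m}$. These approximate $Z^TWY$ and $Z^TWZ$; Coleman and Fenyes denote them by $B_{ZY}$ and $B_{ZZ}$. The *SQP step* $p=Yp_Y+Zp_Z$ at $x$ is defined by

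$$R^Tp_Y=-c,\qquad Cp_Y+Bp_Z=-Z^T\nabla f. \tag{1.1}$$

A displacement $s\neq0$ from $x$ supplies the data

$$s_Y=Y^Ts,\qquad s_Z=Z^Ts,\qquad y=Z^T\big(\nabla_xL(x+s,\lambda(x))-\nabla_xL(x,\lambda(x))\big), \tag{1.2}$$

with $Y$ and $Z$ evaluated at $x$. The next pair is required to satisfy the quasi-Newton equation

$$C_+s_Y+B_+s_Z=y. \tag{1.3}$$

Section 2 reviews earlier work. Section 3 derives an error identity, and Section 4 uses it to prove the main result, Theorem 4.1. Section 5 applies that theorem to a local and a global algorithm.

## 2. Known Results on Quasi-Newton Methods for the Nonlinear Equality Problem

Coleman and Fenyes (1988) introduced the LHU, which updates $(C,B)$, and the Partitioned BFGS Update (PBU), which updates all four blocks of $Q^TWQ$. Their Theorems 3.1 and 3.4 state that, when $s_Y\ne0$ and $s_Z\ne0$, these updates are well defined, satisfy a quasi-Newton equation and keep $B$ positive definite. Each update requires a root of a cubic. They chose the root by a rule based on experiments and skipped updates that threatened ill-conditioning. We know of no convergence theorem for either update.

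Other projected methods do have a convergence theory. Coleman and Conn (1984) obtain two-step superlinear convergence with an extra gradient per iteration. Nocedal and Overton (1985) obtain it with a test that skips updates. They also prove one-step superlinear convergence for a Broyden update of $Z^TW$, which preserves neither symmetry nor positivity. Byrd and Nocedal (1991) extend the analysis of reduced Hessian methods to line searches and arbitrary initial matrices. Gurwitz (1994) and Biegler, Nocedal and Schmid (1995) approximate the cross term separately and reach one-step superlinear convergence, but retain tests on the BFGS update.

The closest work is that of Wagner and Todd (2000). They derive rank-three least change updates of the one-sided projected Hessian, and prove local one-step superlinear convergence for one of them. Among full-matrix methods, the augmented Lagrangian updates of Tapia (1988) and Byrd, Tapia and Zhang (1992) are Q-superlinear when an augmentation parameter is eventually constant and large enough.

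These results are asymptotic. Explicit rates of the form $(K/k)^{k/2}$ were proved for unconstrained problems by Rodomanov and Nesterov (2022) and Jin and Mokhtari (2023), and in global form by Jin, Jiang and Mokhtari (2024). Jin and Yu (2026) carry the global bounds over to convex problems with linear equality constraints and a feasible starting point.

We prove such bounds for nonlinear constraints and infeasible iterates. To our knowledge they are the first for a projected Hessian method in this setting. Near a regular solution they need no extra gradients, damping, update test or augmentation parameter.

Two tools are borrowed. Our error measure extends the trace and determinant function of Byrd and Nocedal (1989). The passage from summable residuals to a rate, by the inequality of arithmetic and geometric means, follows the papers on explicit rates just cited. The new ingredients are the identity (3.5), valid for steps with both range and null-space components, and the curvature bound (4.3).

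## 3. An Error Identity for Partitioned Updates

### 3.1. The Lower-Half Update

Given a pair $(C,B)$ and data with $(s_Y,s_Z)\ne0$, let

$$a=s_Y^Ts_Y,\qquad b=s_Z^TBs_Z,\qquad r_Z=y-Cs_Y .$$

The LHU takes a real root $\alpha$ of

$$b\alpha^3+(a-s_Z^Tr_Z)\alpha-a=0 \tag{3.1}$$

and sets

$$
\begin{aligned}
D&=a+\alpha^2b, & u&=(r_Z-\alpha Bs_Z)/D,\\
C_+&=C+us_Y^T, & B_+&=(I+\alpha us_Z^T)B(I+\alpha s_Zu^T).
\end{aligned}\tag{3.2}
$$

These are equations (3.6), (3.7) and (3.9)–(3.12) of Coleman and Fenyes (1988). Call the data *admissible* if $s_Y\ne0$ or $s_Z^Ty>0$. For inadmissible data, no pair satisfies (1.3). The following theorem restates their existence result with a definite choice of root.

**Theorem 3.1**

*For admissible data, (3.1) has exactly one positive root. With this root, $(C_+,B_+)$ is a pair satisfying (1.3), and*

$$D=s_Z^Tr_Z+\frac a\alpha,\qquad u^Ts_Z=1-\frac1\alpha,\qquad \det B_+=\alpha^2\det B,\qquad s_Z^TB_+s_Z=\alpha^2b. \tag{3.3}$$

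**Proof:**

For $\alpha>0$, equation (3.1) reads $b\alpha^2-a/\alpha=s_Z^Tr_Z-a$. If $a,b>0$, the left side increases strictly from $-\infty$ to $\infty$. If $b=0$, then $s_Z=0$ and $\alpha=1$. If $a=0$, then $\alpha^2=s_Z^Ty/b>0$. This proves existence and uniqueness, and also the first formula in (3.3).

Next,

$$Du^Ts_Z=s_Z^Tr_Z-\alpha b=D-a/\alpha-\alpha b=D(1-1/\alpha).$$

Thus $\det(I+\alpha us_Z^T)=1+\alpha u^Ts_Z=\alpha$. So $B_+$ is positive definite and has the stated determinant.

Since $(I+\alpha s_Zu^T)s_Z=\alpha s_Z$, we have $s_Z^TB_+s_Z=\alpha^2b$ and $B_+s_Z=\alpha Bs_Z+\alpha^2bu$. Adding $C_+s_Y=Cs_Y+au$ gives (1.3). ■

From now on, *LHU* means the update with the positive root. The other roots can spoil an exact approximation. Indeed, if $(C,B)$ already satisfies (1.3), the cubic factors as $(\alpha-1)(b\alpha^2+b\alpha+a)$. The positive root gives $u=0$. When $0<4a\le b$, the remaining roots are negative and change $C$.

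To measure errors, fix any reference pair $(N,M)$ and define

$$\Psi(P)=\operatorname{tr}(M^{-1}B)-\log\det(M^{-1}B)-m+\|M^{-1/2}(C-N)\|_F^2. \tag{3.4}$$

In terms of the eigenvalues $\beta_i$ of $M^{-1}B$, the first three terms sum to $\sum_i(\beta_i-1-\log\beta_i)$. Hence $\Psi\ge0$, with equality only at $(N,M)$.

**Theorem 3.2**

*Let the data be admissible and put $d=y-Ns_Y-Ms_Z$. Then the LHU satisfies*

$$\Psi(P_+)=\Psi(P)+2u^TM^{-1}d-D\,u^TM^{-1}u-2\Big(\log\alpha+\frac1\alpha-1\Big). \tag{3.5}$$

**Proof:**

Write $B=GG^T$, $w=\alpha G^Ts_Z$ and $G_+=G+uw^T$. Then $B_+=G_+G_+^T$, and (3.3) gives

$$G_+^Ts_Z=w/\alpha+(1-1/\alpha)w=w.$$

Set $X=[\,C-N\ \ G\,]$, $X_+=[\,C_+-N\ \ G_+\,]$ and $z^T=(s_Y^T,w^T)$. Using (1.3), we have

$$X=X_+-uz^T,\qquad \|z\|^2=D,\qquad X_+z=(C_+-N)s_Y+B_+s_Z=Ms_Z+d.$$

Expanding the square gives

$$\|M^{-1/2}X\|_F^2=\|M^{-1/2}X_+\|_F^2-2u^Ts_Z-2u^TM^{-1}d+D\,u^TM^{-1}u.$$

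Now $\Psi(P)=\|M^{-1/2}X\|_F^2-\log\det(M^{-1}B)-m$, and likewise for $P_+$. Substituting the values of $u^Ts_Z$ and $\det B_+$ from (3.3) yields (3.5). ■

Since $\log\alpha+1/\alpha-1\ge0$ for $\alpha>0$, the update moves toward every pair that is consistent with the data.

**Corollary 3.3**

*If $Ns_Y+Ms_Z=y$, then $\Psi(P_+)\le\Psi(P)$, with equality only if $P_+=P$.*

### 3.2. The Partitioned BFGS Update

The PBU has the form

$$
\begin{aligned}
B_{YY}^+&=B_{YY}+u_Ys_Y^T+s_Yu_Y^T,\\
B_{ZY}^+&=B_{ZY}+u_Zs_Y^T+s_Zu_Y^T=(B_{YZ}^+)^T,\\
B_{ZZ}^+&=(I+2\alpha u_Zs_Z^T)B_{ZZ}(I+2\alpha s_Zu_Z^T),
\end{aligned}
$$

where $\alpha=1/(1-2s_Z^Tu_Z)$. The vectors $u_Y,u_Z$ are determined by the full quasi-Newton equation. Again $\alpha$ solves a cubic with at most one positive root, and we take that root. Corollary 3.3 has no counterpart for this update.

**Theorem 3.4**

*Let $t=1$, $m=2$, $Q=I$ and $W=\operatorname{diag}(1,\tfrac12,128)$. There are a cycle of six steps and a number $\epsilon_0>0$ with the following property. Some symmetric initial matrices arbitrarily close to $W$ are carried to distance at least $\epsilon_0$ from $W$ by repeating the cycle, although every PBU uses the exact gradient change $Ws$.*

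**Proof:**

Let $M=\operatorname{diag}(\tfrac12,128)$, and let $E$ be the approximation minus $W$. To first order at $E=0$, $u_Y=0$, $u_Z=0$, the update is

$$
\begin{aligned}
E_{YY}^+&=E_{YY}+2u_Ys_Y,\qquad E_{ZY}^+=E_{ZY}+u_Zs_Y+s_Zu_Y,\\
E_{ZZ}^+&=E_{ZZ}+2(u_Zs_Z^TM+Ms_Zu_Z^T),\qquad E^+s=0 .
\end{aligned}\tag{3.6}
$$

This linear system for $(u_Y,u_Z)$ is nonsingular. To see this, set $E=0$ and $b=s_Z^TMs_Z$. The first component of $E^+s=0$, and the inner product of the remaining components with $s_Z$, give

$$(2s_Y^2+\|s_Z\|^2)u_Y+s_Y\,s_Z^Tu_Z=0,\qquad s_Y\|s_Z\|^2u_Y+(s_Y^2+4b)\,s_Z^Tu_Z=0.$$

The determinant is positive, so $u_Y=s_Z^Tu_Z=0$. The remaining equations are then $(s_Y^2+2b)u_Z=0$. By the implicit function theorem, for each fixed step the PBU is a smooth map near its fixed point $W$, with derivative (3.6).

Write $E_{ZY}=(h_1,h_2)^T$, and let $\xi$ be the off-diagonal entry of $E_{ZZ}$. Start with $\xi=1$ and all other entries zero. Substitution in (3.6) verifies the following table. The diagonal of $E$ remains zero throughout.

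| $s_Y$ | $s_Z^T$ | $u_Y$ | $u_Z^T$ | new $(h_1,h_2,\xi)$ |
|---|---|---|---|---|
| $1$ | $(1,0)$ | $0$ | $(0,-1/2)$ | $(0,-1/2,1/2)$ |
| $0$ | $(1,0)$ | $0$ | $(0,-1/2)$ | $(0,-1/2,0)$ |
| $0$ | $(1,1)$ | $1/4$ | $(0,0)$ | $(1/4,-1/4,0)$ |
| $0$ | $(0,1)$ | $1/4$ | $(0,0)$ | $(1/4,0,0)$ |
| $16$ | $(0,1)$ | $0$ | $(-1/128,0)$ | $(1/8,0,-2)$ |
| $1$ | $(0,0)$ | $0$ | $(-1/8,0)$ | $(0,0,-2)$ |

The derivative of the six-step map at $W$ therefore has the eigenvalue $-2$. A fixed point of a $C^1$ map is Lyapunov unstable when its derivative has an eigenvalue of modulus greater than one. This is the assertion. ■

The steps in this example are prescribed. It does not show that an SQP method using the PBU can fail to converge.

## 4. Analysis of the LHU with Inexact Data

On a nonlinear problem the reference pair fits the data only approximately. Let $\|s\|_*^2=s_Y^Ts_Y+s_Z^TMs_Z$ and define

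$$\delta=\frac{\|M^{-1/2}(y-Ns_Y-Ms_Z)\|}{\|s\|_*},\qquad \theta=\frac{\|M^{-1/2}(y-Cs_Y-Bs_Z)\|}{\|s\|_*}. \tag{4.1}$$

Thus $\delta$ is the relative error in the data, and $\theta$ is the residual of the current pair before it is updated.

The term $2u^TM^{-1}d$ in (3.5) is harmful when $D$ is small. This can happen even for accurate data, because $Cs_Y$ may account for the observed curvature. The proof below shows that it can happen only when $C$ is far from $N$, which $\Psi$ controls.

**Theorem 4.1**

*Let $(N,M)$ and $P_0$ be any pairs. Consider any finite or infinite sequence of data with nonzero steps, $\delta_k\le\frac12$ and $\sum_k\delta_k^2<\infty$. Put*

$$\Omega=(1+\Psi(P_0))\exp\Big(40\sum_k\delta_k^2\Big).$$

*Then all the data are admissible, and the pairs generated by the LHU satisfy*

$$1+\Psi(P_k)\le\Omega,\qquad \exp(-\Omega)\,M\preceq B_k\preceq2\Omega M,\qquad \sum_k\theta_k^2\le16\,\Omega^2. \tag{4.2}$$

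**Proof:**

We first normalize. The substitution

$$s_Z\to M^{1/2}s_Z,\quad y\to M^{-1/2}(y-Ns_Y),\quad C\to M^{-1/2}(C-N),\quad B\to M^{-1/2}BM^{-1/2}$$

preserves $a$, $b$, $s_Z^Tr_Z$ and admissibility, and replaces $u$ by $M^{-1/2}u$. It therefore commutes with the update. Multiplying $s_Y,s_Z,y$ by a common positive number does not change the update. So we may assume

$$N=0,\qquad M=I,\qquad a+\|s_Z\|^2=1,\qquad y=s_Z+d,\qquad \|d\|=\delta.$$

If $s_Y=0$, then $s_Z^Ty\ge\frac12$. Hence the data are admissible.

Next we bound $D$ from below. We have $D\ge a$, and $D\ge s_Z^Tr_Z$ by (3.3) and the positivity of $\alpha$. Therefore

$$\|s_Z\|^2=s_Z^Tr_Z-s_Z^Td+s_Z^TCs_Y\le D+\|s_Z\|\big(\delta+\|C\|\sqrt D\big).$$

It follows that $\|s_Z\|\le\delta+(1+\|C\|)\sqrt D$, and so

$$1\le\|s_Z\|+\sqrt a\le\tfrac12+(2+\|C\|)\sqrt D.$$

Since $\|C\|^2\le\Psi(P)$, we obtain

$$1/D\le4(2+\|C\|)^2\le20\,(1+\Psi(P)). \tag{4.3}$$

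Insert $2u^Td\le\frac12D\|u\|^2+2\delta^2/D$ in (3.5) and use (4.3):

$$1+\Psi(P_+)+\tfrac12D\|u\|^2\le(1+40\delta^2)(1+\Psi(P)).$$

By induction,

$$1+\Psi(P_k)+\tfrac12\sum_{j<k}D_j\|u_j\|^2\le\Omega. \tag{4.4}$$

Every eigenvalue $\beta$ of $B_k$ thus satisfies $\beta-\log\beta\le\Omega$. Since $\beta-\log\beta\ge\max\{\beta/2,-\log\beta\}$, the bounds on $B_k$ follow.

Finally, (3.2) and (3.3) give

$$y-Cs_Y-Bs_Z=Du+(\alpha-1)Bs_Z=Du+(u^Ts_Z)\,\alpha Bs_Z.$$

Here $D=a+s_Z^TB_+s_Z\le2\Omega$ and $\|\alpha Bs_Z\|^2\le\|B\|\alpha^2b\le2\Omega D$. Each of the two terms on the right therefore has squared norm at most $2\Omega D\|u\|^2$. Hence $\theta^2\le8\Omega D\|u\|^2$, and (4.4) completes the proof. ■

Square summability cannot be weakened. Take $m=1$, $t=2$ and $P_0=(N,M)=(0,1)$. At step $k$ choose $s_Z=0$, a unit vector $s_Y$ with $C_ks_Y=0$, and $y=\delta_k$. Then $\|C_k\|^2=\sum_{j<k}\delta_j^2$, which is unbounded whenever this series diverges.

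## 5. Convergence of Two Algorithms

Near a regular solution $x^*$, we take the reference pair

$$N=Z(x^*)^TWY(x^*),\qquad M=Z(x^*)^TWZ(x^*),$$

and write $e=\|x-x^*\|$.

A *local constant* depends only on the following: the radius of a ball about $x^*$ where the assumptions hold; bounds there on $\|R^{-1}\|$ and on the operator norms of the first two derivatives of $f$ and $c$; the Lipschitz constants in Section 1; and $\|M^{-1}\|$. It has no other dependence on the dimensions, and none on the initial pair. The symbol $O(\cdot)$ conceals only local constants. We assume that no iterate has $\chi=0$, since the algorithms then stop.

### 5.1. Estimates Near the Solution

The next lemma is a quantitative version of the familiar argument of Dennis and Moré (1974).

**Lemma 5.1**

*There are local constants $\kappa\ge1$ and $0<\varrho\le1$ such that*

*(a) $e/\kappa\le\chi(x)\le\kappa e$ whenever $e\le2\varrho$.*

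*If $e\le\varrho$ and $p$ is the SQP step at $x$ for a pair $P$, then:*

*(b) $\|p\|\le\kappa\exp(2\Psi(P))\,e$;*

*(c) the data (1.2) satisfy $\delta\le\kappa(e+\|s\|)$ whenever $0<\|s\|\le\varrho$;*

*(d) if such an $s$ is a positive multiple of $p$, and $\zeta=\theta+\delta+e$ satisfies $\kappa\zeta\le1$, then $\|x+p-x^*\|\le\kappa\zeta e$.*

**Proof:**

Put $h=x-x^*$. We have $Z^T\nabla f=Z^T\nabla_xL(x,\lambda^*)$ and $Z^TWQ=[N\ M]+O(e)$. Taylor expansion therefore gives

$$\begin{bmatrix}c\\ Z^T\nabla f\end{bmatrix}=TQ^Th+O(e^2),\qquad T=\begin{bmatrix}R^T&0\\N&M\end{bmatrix}. \tag{5.1}$$

Both $T$ and $T^{-1}$ are $O(1)$, which proves (a).

The definition of $\Psi$ gives $\|B^{-1}\|=O(\exp\Psi)$ and $\|C\|=O(1+\sqrt\Psi)$. Together with (1.1) and (a), these prove (b).

Next, $\lambda(x)-\lambda^*=R^{-1}Y^T\nabla_xL(x,\lambda^*)=O(e)$. Hence

$$y=Z^T\int_0^1\nabla_{xx}L(x+\xi s,\lambda(x))\,s\,d\xi=Ns_Y+Ms_Z+O\big((e+\|s\|)\|s\|\big).$$

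This proves (c).

For (d), subtract the two vectors in the numerators of (4.1) and rescale from $s$ to $p$. This gives $(N-C)p_Y+(M-B)p_Z=O((\theta+\delta)\|p\|)$. Combining this with (1.1) and (5.1), we find

$$TQ^T(h+p)=O\big((\theta+\delta)\|p\|+e^2\big).$$

Since $\|p\|\le e+\|h+p\|$, we have $\|h+p\|\le\kappa'\zeta(e+\|h+p\|)$ for a local constant $\kappa'$. Take $\kappa\ge2\kappa'$. ■

Theorem 4.1 now yields a result that is independent of the line search.

**Corollary 5.2**

*Let $x_{k+1}=x_k+\tau_kp_k$ with $\tau_k>0$. Start from any pair, and apply the LHU whenever the data are admissible. Suppose $\sum e_k^2<\infty$, where $x^*$ is a regular solution. Then only finitely many updates are omitted, $C_k$, $B_k$ and $B_k^{-1}$ are bounded, and $\|x_k+p_k-x^*\|=o(e_k)$. If $\tau_k\to1$, the convergence is Q-superlinear.*

**Proof:**

We have $\|s_k\|\le e_k+e_{k+1}$, so the $\delta_k$ are eventually square summable and at most $\frac12$ by Lemma 5.1(c). Apply Theorem 4.1 from such an index on. It gives the matrix bounds and $\theta_k\to0$. Lemma 5.1(d) gives the rest. ■

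### 5.2. The Local Algorithm

We use the full step (1.1), including its cross term.

> **LOCAL ALGORITHM**
>
> INITIALIZE: Choose $x_0$ and a pair $P_0$. $\;k\leftarrow0$.
>
> DO WHILE ($\chi(x_k)>0$)
>
> - Compute $p_k$ from (1.1). $\;x_{k+1}\leftarrow x_k+p_k$.
> - Obtain $P_{k+1}$ from the LHU with $s=p_k$. $\;k\leftarrow k+1$.
>
> END

**Theorem 5.3**

*Let $x^*$ be a regular solution. There is a local constant $\gamma$ with the following property. For any pair $P_0$, put*

$$\omega=1+\Psi(P_0),\qquad K=\gamma\omega^2,\qquad \Gamma=\exp(K\omega).$$

*If $e_0\le\Gamma^{-2}$, then every update of the local algorithm is defined, $1+\Psi(P_k)\le2\omega$, and $x_k\to x^*$ Q-superlinearly. Moreover,*

$$e_k\le\Gamma\,(K/k)^{k/2}e_0\qquad(k\ge1). \tag{5.2}$$

*In particular, $e_k\le(9K/k)^{k/2}e_0$ for $k\ge K\omega$.*

**Proof:**

Put $H=\kappa\exp(4\omega)$. Since $\Gamma\ge\exp(\gamma\omega)$, we can choose $\gamma$, independently of $\omega\ge1$, so that

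$$H\Gamma^{-1/2}\le\varrho,\qquad 4\kappa^2H^2/\Gamma\le\tfrac1{60},\qquad \gamma\ge200\kappa^2(4+\log2\kappa).$$

Suppose that (5.2) and $1+\Psi(P_j)\le2\omega$ hold through index $k$, reading $(K/0)^0$ as $1$. From $(K/j)^j\le K^j/j!$ we get

$$\sum_{j\le k}e_j^2\le\Gamma^2\exp(K)\,e_0^2\le\Gamma^{-1}.$$

Lemma 5.1 gives $\|p_j\|\le He_j\le\varrho$ and $\delta_j\le2\kappa He_j$. Hence $\sum_{j\le k}\delta_j^2\le\frac1{60}$.

Theorem 4.1 applies with $\Omega\le\omega\exp(2/3)\le2\omega$. Thus $P_{k+1}$ is defined, $1+\Psi(P_{k+1})\le2\omega$, and

$$\sum_{j\le k}\zeta_j^2\le3\big(64\omega^2+\tfrac1{60}+\tfrac1{60}\big)\le200\,\omega^2. \tag{5.3}$$

If $\kappa\zeta_j\le1$, then $e_{j+1}\le\kappa\zeta_je_j$. Otherwise $e_{j+1}\le(1+H)e_j\le2H\kappa\zeta_je_j$. By (5.3), the second case occurs at most $200\kappa^2\omega^2$ times. The inequality of arithmetic and geometric means now gives

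$$e_{k+1}\le(2H)^{200\kappa^2\omega^2}\Big(\frac{200\kappa^2\omega^2}{k+1}\Big)^{(k+1)/2}e_0.$$

Since $\log2H\le(4+\log2\kappa)\omega$, this implies (5.2) at $k+1$ and completes the induction.

Finally, $\zeta_k\to0$ by (5.3), so $e_{k+1}/e_k\to0$. ■

The exponent $k/2$ cannot be increased while the constants remain independent of the dimension. We use the standard tridiagonal example for Krylov methods. Let $x=(z,x_n)$ with $z\in R^{k+1}$, and set

$$c=x_n,\qquad f=\tfrac12z^TMz-z_1,\qquad M=I+\frac{S}{4\sqrt k},$$

where $S$ has ones on its first off-diagonals and zeros elsewhere. Start from $x_0=0$ and $P_0=(0,I)$. The eigenvalues of $M$ lie in $[\frac12,\frac32]$, so $e_0\le2$ and $\Psi(P_0)\le2\|M-I\|_F^2=\frac14$.

By induction, $x_j$ is supported on the first $j$ coordinates and $B_j-I$ on the first $j+1$. Since $\det M\le1$,

$$e_k\ge|z^*_{k+1}|=(16k)^{-k/2}/\det M\ge\tfrac12(16k)^{-k/2}e_0.$$

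Scaling the linear term of $f$ makes $e_0$ arbitrarily small without changing $e_k/e_0$.

### 5.3. The Global Algorithm

Far from a solution we combine the LHU with a safeguard, in the spirit of the watchdog technique of Chamberlain et al. (1982). The safeguard is an exact penalty line search of the kind used by Han (1977). Put

$$\phi_\sigma=f+\sigma\|c\|,\qquad \pi=\|Z^T\nabla f\|^2+\|c\|,\qquad \chi_k=\chi(x_k).$$

> **GLOBAL ALGORITHM**
>
> INITIALIZE: Choose $x_0$ and a pair $P_0$. $\;k\leftarrow0$.
>
> DO WHILE ($\chi_k>0$)
>
> - Compute $p_k$ from (1.1). $\;s_k\leftarrow\min\{1,\sqrt{\chi_k}/\|p_k\|\}\,p_k$.
> - Obtain $P_{k+1}$ from the LHU with $s=s_k$. If the data are inadmissible, $P_{k+1}\leftarrow P_k$.
> - IF $\chi(x_k+s_k)\le\chi_k/2$ THEN $x_{k+1}\leftarrow x_k+s_k$ ELSE $x_{k+1}\leftarrow$ DESCEND($x_k$).
> - $k\leftarrow k+1$.
>
> END

> **DESCEND($x_k$)**
>
> INITIALIZE: $x\leftarrow x_k$, $\;\sigma\leftarrow\|\lambda(x)\|+2$.
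>
> DO WHILE ($\chi(x)>\chi_k/2$)
>
> - IF $\sigma<\|\lambda(x)\|+1$ THEN $\sigma\leftarrow\|\lambda(x)\|+2$.
> - Let $q$ be the SQP step at $x$ for the pair $(0,I)$.
> - Let $\tau$ be the largest of $1,\frac12,\frac14,\dots$ with $\phi_\sigma(x+\tau q)\le\phi_\sigma(x)-\frac12\tau\pi(x)$.
> - $x\leftarrow x+\tau q$.
>
> END. RETURN $x$.

The pair is updated even when the trial point is rejected. Each trial costs one gradient evaluation, as does each step of DESCEND. We make a customary assumption.

**(G)** The points $x_k$, and the iterates of DESCEND, lie in a compact set $\mathcal X$ on which $A$ has full column rank.

**Lemma 5.4**

*(a) Under (G), DESCEND($x_k$) takes at most $\gamma_0\chi_k^{-2}$ steps, where $\gamma_0$ depends only on $f$, $c$ and $\mathcal X$.*

*(b) At a regular solution there are local constants $\varrho_1\le\varrho$ and $J$ with the following property. If $e_k\le\varrho_1$, then DESCEND($x_k$) takes at most $J$ steps, and its iterates stay within distance $\varrho$ of $x^*$.*

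**Proof:**

We have $A^Tq=-c$ and $\nabla f^Tq=-\|Z^T\nabla f\|^2-\lambda^Tc$. Since $\sigma\ge\|\lambda\|+1$, Taylor expansion gives

$$\phi_\sigma(x+\tau q)\le\phi_\sigma(x)-\tau\pi+\gamma_1\tau^2\|q\|^2\qquad(0\le\tau\le1). \tag{5.4}$$

The constant $\gamma_1$ is uniform on $\mathcal X$, and is a local constant near $x^*$. In both settings, $\|q\|^2$ and $\chi^2$ are at most constant multiples of $\pi$. The accepted $\tau$ is therefore bounded below, and each step decreases $\phi_\sigma$ by at least a fixed multiple of $\pi$.

(a) Within one call, $\sigma$ is nondecreasing and at most $\bar\sigma=2+\max_{\mathcal X}\|\lambda\|$. The decreases of the merit function consequently sum to at most

$$\max_{\mathcal X}f-\min_{\mathcal X}f+\bar\sigma\max_{\mathcal X}\|c\|.$$

Every step starts at a point with $\chi>\chi_k/2$, so each decrease is at least a fixed multiple of $\chi_k^2$.

(b) Work in a small ball about $x^*$, of radius at most $\varrho$, in which $\|\lambda(x)-\lambda^*\|\le\frac14$. While the iterates stay in this ball, $\sigma$ is constant and $1\le\sigma-\|\lambda^*\|\le3$. With $h=x-x^*$, put

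$$F=\phi_\sigma(x)-f(x^*)=\tfrac12h^TWh+\lambda^{*T}c+\sigma\|c\|+O(e^3).$$

Let $\mu$ be the least eigenvalue of $M$. By (5.1), $Y^Th=O(\|c\|+e^2)$, and so $h^TWh\ge\mu e^2-O(e\|c\|+e^3)$. In a sufficiently small ball, therefore,

$$\tfrac14\mu e^2\le F=O(e^2+\|c\|)=O(\pi).$$

Each step thus multiplies $F$ by at most a local constant $\eta<1$.

After the first step, $F=O(e_k^2)$. Indeed, if $\tau=1$, the new point has $e=O(e_k)$ and $c=O(e_k^2)$. If $\tau<1$, then (5.4) shows that $\pi(x_k)\le2\gamma_1\|q\|^2=O(e_k^2)$, so $F$ was $O(e_k^2)$ already.

It follows that after $i\ge1$ steps, $e=O(\eta^{(i-1)/2}e_k)$. Every step has length $O(e)$, so for small $\varrho_1$ an induction keeps all the iterates in the ball. By Lemma 5.1(a), $\chi\le\chi_k/2$ after a number of steps bounded by a local constant. ■

**Theorem 5.5**

*Run the global algorithm from any $x_0$ and any pair $P_0$, and assume (G).*

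*(a) We have $\chi_k\le2^{-k}\chi_0$. A point with $\chi\le\epsilon$ is reached within $1+\gamma_2\epsilon^{-2}$ gradient evaluations, where $\gamma_2$ depends only on $f$, $c$ and $\mathcal X$.*

*(b) At a regular solution $x^*$ there are local constants $\varrho_0$ and $\gamma$ with the following property. Suppose $e_\ell\le\varrho_0$ for some $\ell$, as happens whenever $x^*$ is a limit point. Put $\omega=1+\Psi(P_\ell)$ and $K=\gamma\omega^2$. From iteration $\ell$ on, no update is omitted, $1+\Psi(P_k)\le2\omega$, and DESCEND is called at most $K$ times, for at most $J$ steps each. The iterates converge Q-superlinearly to $x^*$, and*

$$\chi_{\ell+j}\le(K/j)^{j/2}\chi_\ell\qquad(j\ge1). \tag{5.5}$$

**Proof:**

(a) Every iteration at least halves $\chi$. By Lemma 5.4(a) and the boundedness of $\chi$ on $\mathcal X$, iteration $k$ costs at most a constant times $\chi_k^{-2}$. The sum of $\chi_k^{-2}$ over the indices with $\chi_k>\epsilon$ is at most $\frac43\epsilon^{-2}$.

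(b) Choose $\varrho_0$ so that $\hat\chi=\kappa\varrho_0$ satisfies

$$\kappa\hat\chi\le\varrho_1,\qquad \sqrt{\hat\chi}\le\varrho,\qquad 8\kappa^4\hat\chi\le\tfrac1{60}.$$

Then $\chi_k\le2^{\ell-k}\hat\chi$ for $k\ge\ell$.

We claim that $e_k\le\kappa\chi_k\le\varrho_1$ for all $k\ge\ell$. This holds at $\ell$. If it holds at $k$, then $\|s_k\|\le\varrho$ and Lemma 5.4(b) give $e_{k+1}\le2\varrho$ in either branch. Lemma 5.1(a) then proves the claim at $k+1$.

Lemma 5.1(c) now gives $\delta_k\le2\kappa^2\sqrt{\chi_k}$. Hence

$$\sum_{k\ge\ell}\delta_k^2\le\tfrac1{60},\qquad \sum_{k\ge\ell}e_k^2\le\tfrac1{60}. \tag{5.6}$$

These conclusions use no information about the pairs. Theorem 4.1 shows that every subsequent update is defined and that $1+\Psi(P_k)\le2\omega$. As in (5.3), $\sum_{k\ge\ell}\zeta_k^2\le200\omega^2$.

Suppose $\kappa^3\zeta_k\le\frac12$. Lemma 5.1(d) gives $\|p_k\|\le2e_k\le2\kappa\chi_k\le\sqrt{\chi_k}$, so $s_k=p_k$. Together with Lemma 5.1(a), it also gives

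$$\chi(x_k+p_k)\le\kappa^3\zeta_k\chi_k\le\chi_k/2.$$

The trial point is therefore accepted.

At most $800\kappa^6\omega^2$ indices have $\kappa^3\zeta_k>\frac12$. For these, $\chi_{k+1}\le\chi_k/2<\kappa^3\zeta_k\chi_k$. Thus $\chi_{k+1}\le\kappa^3\zeta_k\chi_k$ for every $k\ge\ell$. Take $\gamma=800\kappa^6$. The inequality of arithmetic and geometric means gives (5.5), and $e_{k+1}\le\kappa^5\zeta_ke_k$ gives Q-superlinear convergence. ■

The constant $K$ in (5.5) depends on the pair inherited from the early iterations, where the curvature may be negative. A restart rule removes this dependence. Define

$$\nu(P)=\operatorname{tr}B-\log\det B+\|C\|_F^2.$$

The *restarted algorithm* takes $P_0=(0,I)$, and replaces $P_{k+1}$ by $(0,I)$ whenever $\nu(P_{k+1})>(k+2)m$.

**Theorem 5.6**

*Assume (G) for the restarted algorithm, and suppose that every zero of $\chi$ in $\mathcal X$ is a regular solution. Then only finitely many restarts occur, and the iterates converge Q-superlinearly to one of these solutions. There is a constant $K$, depending on $f$, $c$, $Q$ and $\mathcal X$ but not on $x_0$, such that for every $j\ge1$ a point with*

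$$\chi\le(K/j)^{j/2}$$

*is reached within $K+j$ gradient evaluations.*

**Proof:**

The zeros of $\chi$ in $\mathcal X$ are isolated, hence finite in number. By compactness there is a $\bar\chi\in(0,1]$ such that every $x\in\mathcal X$ with $\chi(x)\le\bar\chi$ lies within distance $\varrho_0$ of one of them.

Let $\ell$ be the first index with $\chi_\ell\le\bar\chi$, and let $x^*$ be the corresponding solution. The proof of Theorem 5.5(a) is unaffected by restarts. It bounds both $\ell$ and the cost of reaching $x_\ell$ independently of $x_0$. The confinement of the later iterates and the estimates (5.6) also remain valid.

For positive definite $X\in R^{m\times m}$, the quantity $\operatorname{tr}X-\log\det X$ is at least each of $m$, $\frac12\operatorname{tr}X$ and $-\log\det X$. Also $\|N\|_F^2\le m\|N\|^2$. Apply these facts to $B$ and to $M^{-1/2}BM^{-1/2}$. They give a local constant $\gamma_3\ge1$ with

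$$\nu(P)/\gamma_3\le m+\Psi(P)\le\gamma_3\,\nu(P).$$

The restart rule ensures $\nu(P_\ell)\le(\ell+1)m$. Therefore $1+\Psi\le\bar\omega=\gamma_3(\ell+1)m$, both at $P_\ell$ and at $(0,I)$.

Apply Theorem 4.1, using (5.6), to each run of iterations after $\ell$ that begins at $P_\ell$ or at a restart. Every pair produced, before the restart test, satisfies $1+\Psi\le2\bar\omega$. Hence it satisfies

$$\nu\le3\gamma_3^2(\ell+1)m.$$

No restart can occur from iteration $\ell'=\lceil3\gamma_3^2(\ell+1)\rceil$ on.

Each iteration between $\ell$ and $\ell'$ costs at most $J+1$ gradient evaluations. From $\ell'$ on, the proof of Theorem 5.5(b) applies with $\omega\le2\bar\omega$. With $K'=4\gamma\bar\omega^2$, the next $j$ iterations cost at most $j+JK'$ evaluations and reach $\chi\le(K'/j)^{j/2}$. All these constants are bounded independently of $x_0$. ■

## 6. Discussion

The positive root turns the existence theorem of Coleman and Fenyes into a convergence theory. It selects a unique update whenever (1.3) has a positive definite solution. Theorem 4.1 then bounds the conditioning of the entire sequence of approximations, with no restriction on the relative sizes of $s_Y$ and $s_Z$. Near a regular solution this gives one-step superlinear convergence and an explicit rate, at the cost of one gradient per iteration. Theorem 3.4 also separates the LHU from the PBU, which performed almost identically in their experiments.

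The results have limits. We have not optimized the constants, and the neighborhood in Theorem 5.3 is very small when $P_0$ is poor. Our local rate constant is quadratic in $1+\Psi(P_0)$, whereas the bounds of Jin and Yu (2026) for linear constraints are linear in the corresponding matrix error.

Global convergence relies on (G) and on DESCEND, and in general it guarantees only first order stationarity. For a pure line search along the SQP direction we have the conditional statement in Corollary 5.2. We have not proved global convergence of such a method, and we report no numerical experiments. Whether SQP with the PBU converges locally remains open.

## BIBLIOGRAPHY

Biegler, L. T., Nocedal, J., and Schmid, C. (1995) *A Reduced Hessian Method for Large-Scale Constrained Optimization,* SIAM J. Optim., 5, pp. 314-347.

Byrd, R. H. and Nocedal, J. (1989) *A Tool for the Analysis of Quasi-Newton Methods with Application to Unconstrained Minimization,* SIAM J. Numer. Anal., 26, pp. 727-739.

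Byrd, R. H. and Nocedal, J. (1991) *An Analysis of Reduced Hessian Methods for Constrained Optimization,* Math. Programming, 49, pp. 285-323.

Byrd, R. H., Tapia, R. A., and Zhang, Y. (1992) *An SQP Augmented Lagrangian BFGS Algorithm for Constrained Optimization,* SIAM J. Optim., 2, pp. 210-241.

Chamberlain, R. M., Powell, M. J. D., Lemaréchal, C., and Pedersen, H. C. (1982) *The Watchdog Technique for Forcing Convergence in Algorithms for Constrained Optimization,* Math. Programming Study, 16, pp. 1-17.

Coleman, T. F. and Conn, A. R. (1984) *On the Local Convergence of a Quasi-Newton Method for the Nonlinear Programming Problem,* SIAM J. Numer. Anal., 21, pp. 755-769.

Coleman, T. F. and Fenyes, P. A. (1988) *Partitioned Quasi-Newton Methods for Nonlinear Equality Constrained Optimization,* Report TR 88-931, Dept. of Computer Science, Cornell University. Journal version (1992), Math. Programming, 53, pp. 17-44.

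Coleman, T. F. and Sorensen, D. C. (1984) *A Note on the Computation of an Orthonormal Basis for the Null Space of a Matrix,* Math. Programming, 29, pp. 234-242.

Dennis, J. E., Jr. and Moré, J. J. (1974) *A Characterization of Superlinear Convergence and Its Application to Quasi-Newton Methods,* Math. Comp., 28, pp. 549-560.

Gurwitz, C. B. (1994) *Local Convergence of a Two-Piece Update of a Projected Hessian Matrix,* SIAM J. Optim., 4, pp. 461-485.

Han, S.-P. (1977) *A Globally Convergent Method for Nonlinear Programming,* J. Optim. Theory Appl., 22, pp. 297-309.

Jin, Q., Jiang, R., and Mokhtari, A. (2024) *Non-asymptotic Global Convergence Analysis of BFGS with the Armijo-Wolfe Line Search,* in **Advances in Neural Information Processing Systems 37**.

Jin, Q. and Mokhtari, A. (2023) *Non-asymptotic Superlinear Convergence of Standard Quasi-Newton Methods,* Math. Programming, 200, pp. 425-473.

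Jin, Q. and Yu, H. (2026) *Global Complexity of Quasi-Newton Method for Linear Equality Constrained Problem,* arXiv:2612.40203.

Nocedal, J. and Overton, M. L. (1985) *Projected Hessian Updating Algorithms for Nonlinearly Constrained Optimization,* SIAM J. Numer. Anal., 22, pp. 821-850.

Rodomanov, A. and Nesterov, Y. (2022) *Rates of Superlinear Convergence for Classical Quasi-Newton Methods,* Math. Programming, 194, pp. 159-190.

Tapia, R. A. (1988) *On Secant Updates for Use in General Constrained Optimization,* Math. Comp., 51, pp. 181-202.

Wagner, M. and Todd, M. J. (2000) *Least-Change Quasi-Newton Updates for Equality-Constrained Optimization,* Math. Programming, 87, pp. 317-350.
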